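# Hodges–Lehmann and Chernoff–Savage bounds for minimum distance estimators in linear errors-in-variables regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a linear errors-in-variables model, calibration produces a regression whose error distribution may depend on the surrogate. We ask whether the classical efficiency guarantees relative to least squares survive this dependence. We assume a known calibration function, conditionally symmetric errors, and moment and bounded variation conditions. For the weighted empirical analog of the Hodges–Lehmann estimator with standardized covariates, each ordered eigenvalue of the asymptotic covariance matrix is at most 125/108 times the corresponding eigenvalue for calibrated least squares. This holds in every dimension, and the constant is sharp. Without standardization there is no such bound. For a single contrast in dimension at least two, the worst efficiency has exact order $\chi^{-3/5}$, where $\chi$ bounds the condition number of the standardized least squares covariance. We then give a minimum distance estimator with an explicit matrix weight that is asymptotically at least as efficient as least squares for every contrast. The guarantees also hold in ordinary heteroscedastic regression under the same conditions.

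*Keywords:* Analog of Hodges–Lehmann estimator, heteroscedasticity, Pitman efficiency, Stein kernel.

## 1. Introduction

Hodges and Lehmann (1956) proved that the Pitman efficiency of the Wilcoxon procedure relative to least squares (LS) is never below $108/125=0.864$. Chernoff and Savage (1958) proved that for normal scores it is never below 1. These bounds carry over to linear regression when the errors are independent of the covariates, because the covariance matrices being compared are then proportional. In that setting the first bound also covers the minimum distance (m.d.) estimator with Lebesgue integrating measure, which has the same asymptotic covariance as the Wilcoxon estimator; see Koul and de Wet (1983) and Koul (2002, Chapter 5).

Geng and Koul (2022) extended the m.d. estimators to errors-in-variables (EIVs) models by regressing the response on the conditional mean of the covariate, given its surrogate. The resulting error need not be independent of the surrogate. Their covariance formula therefore involves a matrix valued error density, whose values at different points need not commute. They evaluate efficiencies in a Gaussian example, where this density is a scalar function times a fixed matrix. Jurečková and Koul (2025) compare signed rank estimators with bias corrected LS as the measurement error grows. We ask what can be guaranteed for an arbitrary matrix valued density.

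Section 2 states the assumptions, chiefly conditional symmetry, and shows that the constant $108/125$ survives in every dimension. Once the covariates are standardized, it holds separately for each ordered eigenvalue of the asymptotic covariance matrix. In particular it holds for prediction risk and for generalized variance.

Section 3 shows that this is the right form of the statement. The bound fails for the unstandardized estimator, and it fails for the Wilcoxon signed rank estimator even with one covariate. It also fails in the Loewner order, and we find the exact order of the worst loss for a single contrast. All these examples lie within the EIVs model.

Section 4 obtains a bound in the Loewner order, with constant 1, by changing the distance. The weight is the inverse of an empirical tail moment matrix, and no density or variance function is estimated. Two technical proofs are given in the Appendix.

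The closest earlier result known to us is that of Sen (1968), who treated the Wilcoxon estimator of location for symmetric, non-identically distributed observations. Our one-covariate case follows from the same scalar inequality; the difficulty in higher dimensions is noncommutativity. Hallin and Paindaveine (2002) extended both classical bounds to elliptical multivariate observations, where the efficiency is again a scalar. Feng, Kao, Xu and Samworth (2024) find the best convex loss for errors independent of the covariates. Under heteroscedastic normal errors, Bryan, Zhou and Li (2024) bound the efficiency of a $t$-based estimator in terms of the range of the variances. Our eigenvalue bound does not depend on the amount of heteroscedasticity. One can also dominate LS by optimally combining it with other estimating equations or estimators, as in Newey (1988) and DiCiccio, Romano and Wolf (2019). The estimator of Section 4 instead minimizes a single weighted empirical distance.

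Throughout, the dimension and the model are fixed as the sample size grows. Estimation of the calibration function from validation data is not considered.

## 2. The analog of the Hodges–Lehmann estimator

Let $X,U\in\mathbb R^p$ and $\varepsilon\in\mathbb R$ be independent. We observe $n$ independent copies of $(Y,Z)$, where $Y=X'\theta+\varepsilon$ and $Z=X+U$. The calibration function $h(z)=E(X|Z=z)$ is known. Writing $h=h(Z)$ and $h_i=h(Z_i)$, we have

$$Y=\theta'h+\zeta,\qquad \zeta=\varepsilon+\theta'(X-h).\tag{2.1}$$

We make the following assumptions.

(2.2) Given $Z=z$, the error $\zeta$ has an even density $\kappa_z$, whose total variation is bounded uniformly in $z$.

(2.3) $E\|h\|^4<\infty$, $E\|h\|^2\zeta^2<\infty$, and $A:=Ehh'$ is positive definite.

**Remark 2.1.** Suppose that $X-h$ is conditionally symmetric given $Z$, as in Geng and Koul (2022). Then (2.2) holds whenever $\varepsilon$ has an even density of bounded variation. The moment conditions hold if $E\|X\|^4$ and $E\varepsilon^2$ are finite. Conditional symmetry holds, for instance, if $X$ and $U$ are uniform on intervals, or if $X-EX$ and $U$ have the same distribution. In these examples $\kappa_z$ generally varies with $z$. Our upper bounds on covariances use only $Y=\theta'h+\zeta$, (2.2) and (2.3), so they apply to heteroscedastic regression as well.

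For $x>0$, let $\psi_x(y)=I(y>x)-I(y<-x)$ and $e_i(t)=Y_i-t'h_i$. Given positive definite matrices $W(x)$, define

$$D_n(x,t)=n^{-1/2}\sum_{i=1}^n h_i\psi_x(e_i(t)),\qquad M(t;W)=\int_0^\infty D_n(x,t)'W(x)D_n(x,t)\,dx.$$

Up to sign, $D_n$ agrees almost everywhere with the symmetrized weighted empirical process of Geng and Koul. For constant $W$,

$$M(t;W)=\frac1{2n}\sum_{i,j}h_i'Wh_j\big\{|e_i(t)+e_j(t)|-|e_i(t)-e_j(t)|\big\}.$$

Their analog of the Hodges–Lehmann (H-L) estimator is the minimizer for $W=I$. We use the standardization familiar from error-free regression (Koul, 2002, Chapter 5):

$$\widetilde\theta:=\operatorname{argmin}_t M(t;A_n^{-1}),\qquad A_n=n^{-1}\sum_{i=1}^n h_ih_i'.$$

Both $\widetilde\theta$ and the calibrated LS estimator $\widetilde\theta_{ls}=A_n^{-1}n^{-1}\sum h_iY_i$ are equivariant under nonsingular linear changes of $h$. **From now on we choose coordinates in which $A=I$.** In the original coordinates, the eigenvalues of a covariance matrix $\Sigma$ below are to be read as those of $A\Sigma$.

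We write $\preceq$ for the Loewner order and $\lambda_1\le\dots\le\lambda_p$ for ordered eigenvalues. A dot denotes a derivative in $x$, and integrals without limits are over $(0,\infty)$. Let

$$R(x)=E\{hh'I(|\zeta|\le x)\},\qquad \dot R(x)=2E\{hh'\kappa_Z(x)\},\qquad S=E(hh'\zeta^2)=\int x^2\dot R\,dx.$$

Thus $R$ increases from $0$ to $I$, $\dot R$ is bounded and integrable, and $n^{1/2}(\widetilde\theta_{ls}-\theta)\to_D\mathcal N_p(0,S)$. For a nonrandom weight $W$, put

$$\Xi_W(y)=\int_0^y\dot RW\,dx,\qquad H(W)=\int\dot RW\dot R\,dx,\qquad J(W)=\int\Xi_W\dot R\,\Xi_W'\,dx,$$

and $\Sigma(W)=H(W)^{-1}J(W)H(W)^{-1}$. The matrix $H(W)$ is positive definite, because $\dot Rv=0$ almost everywhere implies $v=0$.

**Proposition 2.1.** *Assume (2.2) and (2.3). Let $W_n(x)$ be nonrandom weights with $cI\preceq W_n(x)\preceq C(\log n)I$ for constants $c,C>0$. Let $\widehat W_n$ be random weights with $\sup_x\|\widehat W_n(x)-W_n(x)\|=O_p(n^{-\gamma})$ for some $\gamma>0$. Then $M(\cdot\,;\widehat W_n)$ has a minimizer with probability tending to one, and any minimizer $\theta_n$ satisfies*

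$$n^{1/2}(\theta_n-\theta)=H(W_n)^{-1}n^{-1/2}\sum_{i=1}^n\operatorname{sgn}(\zeta_i)\,\Xi_{W_n}(|\zeta_i|)h_i+o_p(1).$$

*The leading term has mean zero and covariance $\Sigma(W_n)$. Along any subsequence on which $\Sigma(W_n)\to\Sigma_*$, it converges in distribution to $\mathcal N_p(0,\Sigma_*)$.*

The proof is in the Appendix. Taking $\widehat W_n=A_n^{-1}$ and $W_n=I$ gives $n^{1/2}(\widetilde\theta-\theta)\to_D\mathcal N_p(0,\Sigma)$, where

$$\Sigma=H^{-1}JH^{-1},\qquad H=\int\dot R^2\,dx,\qquad J=\int R\dot RR\,dx.\tag{2.4}$$

This is the covariance in Theorem 2.1 of Geng and Koul (2022) for Lebesgue integrating measure and $A=I$.

Let $q_r(x)=\frac3{2r}(1-x^2/r^2)_+$ be the density of the absolute value of an Epanechnikov variable on $[-r,r]$.

**Theorem 2.1.** *Under (2.2) and (2.3), for every $p\ge1$,*

$$\lambda_k(\Sigma)\le\frac{125}{108}\,\lambda_k(S),\qquad k=1,\dots,p.\tag{2.5}$$

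*If equality holds for some $k$, then $\dot R(x)w=q_r(x)w$ almost everywhere for some unit vector $w$, with $r^2=5\lambda_k(S)$. Equality holds for all $k$ when $U=0$ and $\varepsilon$ has an Epanechnikov density.*

If the matrices $R(x)$ commute, then $J=I/3$, and (2.5) is the scalar inequality applied along each common eigenvector. In general $J\ne I/3$. The next lemma shows that an excess in $J$ is compensated by an excess in $H$ or $S$.

**Lemma 2.1.** *For every $r>0$,*

$$3J+2I+\frac r6\int(\dot R-q_rI)^2\,dx\ \preceq\ \frac5{r^2}S+\frac{5r}3H.\tag{2.6}$$

**Proof.** Fix a unit vector $v$ and write $R(x)v=a(x)v+b(x)$, with $b(x)\perp v$. Then $a$ is a distribution function on $(0,\infty)$, $b(0)=b(\infty)=0$, and

$$v'Hv=\int\dot a^2+\int\|\dot b\|^2,\qquad v'Sv=\int x^2\dot a=:\sigma^2.$$

Since $R^2\preceq R$, we also have $\|b\|^2\le a-a^2\le1-a$.

Because $b'\dot Rv=b'\dot b$,

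$$v'Jv=\int a^2\dot a+2\int a\,b'\dot b+\int b'\dot Rb.$$

The first term is $1/3$. The second equals $-\int\dot a\|b\|^2\le0$. In the third, we integrate by parts using the antiderivative $R-\frac12I$, whose operator norm is at most $1/2$:

$$\int b'\dot Rb=-2\int b'\big(R-\tfrac12I\big)\dot b\le\int\|b\|\,\|\dot b\|.$$

On $(0,r)$ we use the inequality of Opial (1960). Since $\|b(x)\|\le\int_0^x\|\dot b\|$,

$$\int_0^r\|b\|\,\|\dot b\|\le\frac12\Big(\int_0^r\|\dot b\|\Big)^2\le\frac r2\int_0^r\|\dot b\|^2.$$

On $(r,\infty)$ we use $\|b\|\|\dot b\|\le\frac r2\|\dot b\|^2+\frac1{2r}(1-a)$. Hence

$$3v'Jv\le1+\frac{3r}2\int\|\dot b\|^2+\frac3{2r}\int_r^\infty(1-a).\tag{2.7}$$

Next we complete the square, as Hodges and Lehmann did. We have

$$\int q_r^2=\frac6{5r},\qquad\int\dot a\,q_r=\frac3{2r^3}\Big\{r^2-\sigma^2+2\int_r^\infty x(1-a)\,dx\Big\}.$$

Therefore

$$\frac{5\sigma^2}{r^2}+\frac{5r}3\int\dot a^2=3+\frac{5r}3\int(\dot a-q_r)^2+\frac{10}{r^2}\int_r^\infty x(1-a)\,dx.\tag{2.8}$$

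The last term is at least $(10/r)\int_r^\infty(1-a)$. Add $(5r/3)\int\|\dot b\|^2$ to (2.8) and subtract (2.7). Since $5/3-3/2=1/6$, we obtain

$$v'\Big(\frac5{r^2}S+\frac{5r}3H-3J-2I\Big)v\ge\frac{5r}3\int(\dot a-q_r)^2+\frac r6\int\|\dot b\|^2\ge\frac r6\int\|\dot Rv-q_rv\|^2.\qquad\square$$

**Proof of Theorem 2.1.** Let $r^2=5\lambda_k(S)$, and let $\mathcal L$ be spanned by eigenvectors belonging to the $k$ smallest eigenvalues of $S$. For $w\in\mathcal L$ we have $5w'Sw/r^2\le\|w\|^2$. Lemma 2.1 and $(\frac{5r}6H-I)^2\succeq0$ then give

$$3w'Jw+\frac r6\int\|\dot Rw-q_rw\|^2\le w'\Big(\frac{5r}3H-I\Big)w\le\frac{25r^2}{36}\|Hw\|^2.\tag{2.9}$$

For $u=Hw$ we have $u'\Sigma u=w'Jw$. Thus

$$u'\Sigma u\le\frac{125}{108}\lambda_k(S)\|u\|^2$$

on the $k$-dimensional space $H\mathcal L$. The Courant–Fischer theorem yields (2.5).

If (2.5) is an equality, the last bound is attained at some nonzero $u=Hw\in H\mathcal L$, and the integral in (2.9) vanishes for this $w$. Finally, if $\dot R=q_rI$, then $S=r^2I/5$, $H=6I/(5r)$ and $J=I/3$, which gives equality for all $k$. $\square$

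For an estimator $\theta_n$, the excess mean squared error in predicting a new $Y$ from its surrogate is $(\theta_n-\theta)'A(\theta_n-\theta)$.

**Corollary 2.1.** *Under (2.2) and (2.3), $\operatorname{tr}\Sigma\le\frac{125}{108}\operatorname{tr}S$ and $(\det\Sigma)^{1/p}\le\frac{125}{108}(\det S)^{1/p}$. Moreover, the weak limit of $n(\widetilde\theta-\theta)'A(\widetilde\theta-\theta)$ is stochastically no larger than $125/108$ times that of $n(\widetilde\theta_{ls}-\theta)'A(\widetilde\theta_{ls}-\theta)$.*

**Proof.** The first two claims are immediate from (2.5). The two limits can be represented as $\sum_k\lambda_k(\Sigma)N_k^2$ and $\sum_k\lambda_k(S)N_k^2$, with the same independent standard normal variables $N_k$. $\square$

## 3. Limits of the bound

We first show that the EIVs model can approximate essentially any matrix valued density. In this section an *admissible model* is an EIVs model in which $X-h$ is conditionally symmetric and (2.2) and (2.3) hold.

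**Lemma 3.1.** *Let $\rho$ be a bounded measurable function with bounded support in $[0,\infty)$, taking positive semidefinite matrix values, with $\int\rho=I$. There are admissible models with nondegenerate $U$ for which $\dot R\to\rho$ in $L_2$, with supports in a common bounded interval. Consequently $S$, and $\Sigma(W)$ for each constant $W$, converge to the values computed from $\rho$.*

**Proof.** By averaging $\rho$ over a fine grid and using spectral decompositions, we may suppose that

$$\rho=\sum_j\pi_jx_jx_j'\,u_j.$$

Here the sum is finite, $u_j$ is the uniform density on $(c_j-\ell,c_j+\ell)$ with $c_j\ge\ell$, and the $\pi_j$ are positive probabilities. Only the products $\pi_jx_jx_j'$ are prescribed, so a generic choice of the $\pi_j$ makes the vectors $x_j$ distinct.

Let $\iota$ be the first coordinate vector. Let $X$ take the values $x_j\pm m^{-2}c_j\iota$, each with probability $\pi_j/2$. Let $U$ be uniform on $[-1/m,1/m]^p$, let $\varepsilon$ be uniform on $(-\ell,\ell)$, and put $\theta=m^2\iota$.

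For large $m$, $Z$ determines $j$. Given $Z$, the variable $X$ is uniformly distributed on one or both of the points $x_j\pm m^{-2}c_j\iota$, so it is conditionally symmetric. With probability $1-O(1/m)$ both points are possible, and then $h=x_j$ and $\zeta=\varepsilon\pm c_j$. Otherwise $h=X$ and $\zeta=\varepsilon$. Hence $\dot R\to\rho$ in $L_\infty$ and $A\to I$ as $m\to\infty$. Standardizing does not change the limit. $\square$

Taking $\rho=q_rI$ shows that $125/108$ remains the best constant when $U$ is required to be nondegenerate.

**Example 3.1 (Standardization is needed).** Let $p=2$ and $0<\eta<1$. Let $g=1$ on $(0,\frac12)$ and $g=-1$ on $(\frac12,1)$, and take

$$\rho(x)=\begin{pmatrix}1&\eta g(x)\\ \eta g(x)&1\end{pmatrix}I(0<x<1).$$

Multiplying the second covariate and its surrogate by $\delta^{1/2}$ turns the unstandardized criterion into the one with $W=\operatorname{diag}(1,\delta)$. As $\delta\to0$,

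$$H(W)\to\operatorname{diag}(1,\eta^2),\qquad J(W)_{22}\to\eta^2\int_0^1\min(x,1-x)^2dx=\frac{\eta^2}{12}.$$

Thus $\Sigma(W)_{22}\to1/(12\eta^2)$, whereas $S\preceq\frac23I$. By Lemma 3.1, a change of units can make the unstandardized estimator arbitrarily inefficient, even when the heteroscedasticity is slight.

**Example 3.2 (Signed ranks have no such bound).** Let $p=1$. The Wilcoxon signed rank estimator minimizes $\sum_{i<j}\max(|e_i(t)|,|e_j(t)|)$. By the standard asymptotics for convex $U$-processes (Bose, 1998), its asymptotic variance is

$$\int Q^2\dot R\Big/\Big(\int\dot Q\dot R\Big)^2,\qquad Q(x)=P(|\zeta|\le x).$$

Use the construction of Lemma 3.1 with $\ell=\frac12$ and

$$(\pi_1,x_1,c_1)=(\alpha,\alpha^{-1/2},\tfrac32),\qquad(\pi_2,x_2,c_2)=(1-\alpha,0,\tfrac12).$$

In the limit, $\dot R=1$ and $\dot Q=\alpha$ on $(1,2)$, and $\dot R=0$ elsewhere. The signed rank variance is then at least $(1-\alpha)^2/\alpha^2$, which is unbounded as $\alpha\to0$. In contrast, $S=7/3$ and $\Sigma=1/3$. The two estimators are asymptotically equivalent when $\zeta$ is independent of $Z$. They differ here because the m.d. score is built from the $h^2$-weighted distribution $R$, and the rank score from $Q$.

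We now consider a single contrast $v'\theta$. For $\chi\ge1$, let $\mathcal E_p(\chi)$ be the infimum of $v'Sv/v'\Sigma v$ over all $v\ne0$ and all admissible models with $\lambda_p(S)/\lambda_1(S)\le\chi$. Theorem 2.1 gives $\mathcal E_p(\chi)\ge0.864/\chi$. The true exponent is smaller.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $p\ge2$ and $\chi\ge1$,*

$$\tfrac16\,\chi^{-3/5}\le\mathcal E_p(\chi)\le C\chi^{-3/5}.$$

*In particular, for $p\ge2$ there is no constant $K$ such that $\Sigma\preceq KS$ in all admissible models.*

**Proof.** For the lower bound it suffices to show that, for unit vectors $v$,

$$v'\Sigma v\le6\,\lambda_p(S)^{3/5}(v'Sv)^{2/5}.\tag{3.1}$$

Both sides are homogeneous of degree two in the scale of $\zeta$, so assume $\lambda_p(S)=1/5$. Lemma 2.1 with $r=1$ gives $3J+I\preceq\frac53H$. Put $w=H^{-1}v$, $\mu^2=w'Hw=v'w$ and $\sigma^2=v'Sv$. Then

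$$v'\Sigma v=w'Jw\le\tfrac59\mu^2,\qquad\|w\|^2\le\tfrac53\mu^2.$$

Split the integral $\mu^2=\int v'\dot Rw$ at a point $y>0$. Since $\int\|\dot Rw\|^2=\mu^2$, the part over $(0,y)$ is at most $y^{1/2}\mu$. For the other part, the Cauchy–Schwarz inequality gives

$$\int_y^\infty|v'\dot Rw|\le\sigma\Big(\int_y^\infty x^{-2}w'\dot Rw\Big)^{1/2}\le\sigma\big\{\|w\|\,\mu\,(3y^3)^{-1/2}\big\}^{1/2}\le\sigma\mu\,y^{-3/4}.$$

Choosing $y=\sigma^{4/5}$ yields $\mu\le2\sigma^{2/5}$, and so $v'\Sigma v\le\frac{20}9\sigma^{4/5}$. This proves (3.1), because $\frac{20}9\,5^{3/5}<6$.

For the upper bound, first let $p=2$. For small $\eta>0$, set

$$P_1=(1-\eta)\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad P_2=\frac\eta{1+\eta}\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad P_3=\frac1{1+\eta}\begin{pmatrix}\eta^2&-\eta\\-\eta&1\end{pmatrix}.$$

These matrices are positive semidefinite and sum to $I$. Let $\rho=\sum_jP_ju_j$, where $u_1,u_2,u_3$ are the uniform densities on $(0,\eta^{5/2})$, $(\eta^2,2\eta^2)$ and $(1,2)$. Then

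$$S=\tfrac13\eta^5P_1+\tfrac73\eta^4P_2+\tfrac73P_3,\qquad H=\eta^{-5/2}P_1^2+\eta^{-2}P_2^2+P_3^2.$$

Take $v=(1,\eta)'$, so that $P_3v=0$. As $\eta\to0$,

$$v'Sv\sim\tfrac83\eta^5,\qquad\lambda_1(S)\sim\tfrac83\eta^5,\qquad\lambda_2(S)\to\tfrac73.$$

Also $H_{11}\sim\eta^{-5/2}$, $H_{12}\to2$, $H_{22}\to3$ and $J\to I/3$. Hence $H^{-1}v$ has first coordinate $O(\eta^{5/2})$ and second coordinate asymptotic to $\eta/3$. It follows that $v'\Sigma v\sim\eta^2/27$.

With $\eta=\chi^{-1/5}$ and $\chi$ large, the condition number of $S$ is asymptotic to $7\chi/8$, and the efficiency is asymptotic to $72\chi^{-3/5}$. For $p>2$, append to $\rho$ a diagonal block equal to the identity on $(0,1)$ and zero elsewhere. Lemma 3.1 now proves the upper bound for large $\chi$. For bounded $\chi$, use the equality case of Theorem 2.1. $\square$

## 4. An m.d. estimator that dominates least squares

We now let the weight depend on $x$. Let $\bar\theta$ be any $n^{1/2}$-consistent estimator, such as $\widetilde\theta$, and put $\bar e_i=e_i(\bar\theta)$. Define

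$$T_n(x)=n^{-1}\sum_{i=1}^nh_ih_i'\,|\bar e_i|\,I(|\bar e_i|>x),\qquad T(x)=\int_x^\infty y\,\dot R(y)\,dy.$$

For $n\ge3$ and $\delta_n=1/\log n$, let

$$\widehat W_n(x)=\{T_n(x)+\delta_nT_n(0)\}^{-1},\qquad W_n(x)=\{T(x)+\delta_nT(0)\}^{-1},$$

and define

$$\widehat\theta:=\operatorname{argmin}_tM(t;\widehat W_n).$$

The term involving $\delta_n$ keeps the inverse under control beyond the largest residuals.

**Theorem 4.1.** *Under (2.2) and (2.3), the conclusion of Proposition 2.1 holds for $\widehat\theta$. The matrices $H(W_n)^{-1}$ decrease to a limit $B$, and*

$$\Sigma(W_n)\preceq H(W_n)^{-1},\qquad B\preceq S.\tag{4.1}$$

*Consequently $n^{1/2}(\widehat\theta-\theta)$ is tight, and each of its weak limit points is $\mathcal N_p(0,\Sigma_*)$ for some $\Sigma_*\preceq B\preceq S$. Moreover, $B=S$ if and only if*

$$\dot R(x)=(2/\pi)^{1/2}S^{-1/2}\exp(-x^2S^{-1}/2)\quad\text{almost everywhere}.\tag{4.2}$$

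**Proof.** The matrix $T(0)=E(hh'|\zeta|)$ is positive definite, and $0\preceq T(x)\preceq T(0)$. Hence $cI\preceq W_n\preceq C(\log n)I$ for suitable $c,C>0$. We show in the Appendix that

$$\sup_{x\ge0}\|T_n(x)-T(x)\|=O_p(n^{-1/8}).\tag{4.3}$$

It follows that $\sup_x\|\widehat W_n-W_n\|=O_p(n^{-1/8}\log^2n)$, so Proposition 2.1 applies.

Fix $w\in\mathbb R^p$ and put $\xi(y)=\Xi_{W_n}(y)'w$. Then $\xi(0)=0$ and $\dot\xi=W_n\dot Rw$. For each $y$, apply the Cauchy–Schwarz inequality in the seminorm defined by $\dot R(y)$:

$$\xi(y)'\dot R(y)\xi(y)\le y\int_0^y\dot\xi(x)'\dot R(y)\dot\xi(x)\,dx.$$

Integrating in $y$ and using Fubini's theorem,

$$w'J(W_n)w\le\int\dot\xi'\,T\,\dot\xi\le\int\dot\xi'\,W_n^{-1}\dot\xi=w'H(W_n)w.$$

Thus $J(W_n)\preceq H(W_n)$, which is the first inequality in (4.1).

Since $W_n$ increases with $n$, the matrices $H(W_n)^{-1}$ decrease to some $B\succeq0$. Fix $v$ and put $w_n=H(W_n)^{-1}v$. Expand

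$$(\dot Rw_n-W_n^{-1}v)'\,W_n\,(\dot Rw_n-W_n^{-1}v)$$

and integrate over $(0,L)$. Using $W_n\succeq cI$, we obtain

$$c\int_0^L\|\dot Rw_n-W_n^{-1}v\|^2\le v'H(W_n)^{-1}v-2v'R(L)w_n+\int_0^Lv'W_n^{-1}v.$$

Let $n\to\infty$ and then $L\to\infty$. Since $\int T=S$, this gives

$$c\int\|\dot RBv-Tv\|^2\le v'Sv-v'Bv.\tag{4.4}$$

Hence $B\preceq S$. The statements about tightness and limit points follow from (4.1) and Proposition 2.1.

If $B=S$, then (4.4) gives $\dot RS=T$ almost everywhere. Therefore $\dot T=-xTS^{-1}$, and so $T(x)=T(0)\exp(-x^2S^{-1}/2)$. The condition $\int\dot R=I$ forces $T(0)=(2/\pi)^{1/2}S^{1/2}$, which proves (4.2). Conversely, under (4.2) we have $T=S\dot R$, and $H(W_n)$ increases to $\int\dot RT^{-1}\dot R=S^{-1}$. $\square$

**Remark 4.1.** Suppose $\kappa_z\equiv\kappa$ is positive, and let

$$\tau(x)=\kappa(x)^{-1}\int_x^\infty y\kappa(y)\,dy$$

be its Stein kernel. Then $\Xi_{W_n}(y)$ increases to $\xi(y)I$, where $\xi(y)=\int_0^y\tau^{-1}$. The inequality $J\preceq H$ in the proof is a matrix form of the variance bound $E\xi^2(\zeta)\le E\{\tau(\zeta)\dot\xi^2(\zeta)\}$ of Cacoullos (1982). Here $B=I/E\{1/\tau(\zeta)\}$, so the improvement on LS is strict for every contrast unless $\kappa$ is normal.

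For a normal density the limiting score $\xi$ is linear. For the $t_\nu$ density with $\nu>2$, we have $\tau(x)=(\nu+x^2)/(\nu-1)$, and the score is the bounded function $\arctan(x/\sqrt\nu)$, up to a constant factor. At $\nu=3$ the efficiency relative to LS is $27/(4\pi^2-24)\approx1.74$.

## Appendix

Below, $\|\cdot\|_2$ is the norm of $L_2((0,\infty),dx)$, and $C$ denotes constants that do not depend on $n$.

**Proof of Proposition 2.1.** The function $\psi_x(y)$ is nondecreasing in $y$, is bounded by 1 in absolute value, and satisfies $\int\psi_x(y)\,dx=y$. Hence

$$\int\{\psi_x(y)-\psi_x(\tilde y)\}^2dx\le2|y-\tilde y|.\tag{A.1}$$

In particular $M$ is continuous in $t$. Also, by symmetry, $E\|D_n(\cdot,\theta)\|_2^2=E\|h\|^2|\zeta|<\infty$.

Again by symmetry,

$$m_z(x,u):=E\{\psi_x(\zeta-u)\,|\,Z=z\}=-\int_{-u}^u\kappa_z(x+y)\,dy.$$

Assumption (2.2) implies that $\kappa_z$ is uniformly bounded and that $\int_{\mathbb R}|\kappa_z(x+y)-\kappa_z(x)|\,dx\le C|y|$. Minkowski's inequality therefore gives, uniformly in $z$,

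$$\|m_z(\cdot,u)+2u\kappa_z\|_2\le C|u|^{3/2},\qquad\|m_z(\cdot,u)-m_z(\cdot,\tilde u)\|_2\le C|u-\tilde u|.\tag{A.2}$$

*Step 1: uniform linearity.* Let $b_n=\log n$ and

$$\Delta_n(x,s)=D_n(x,\theta+n^{-1/2}s)-D_n(x,\theta)+\dot R(x)s.$$

We claim that

$$\sup_{\|s\|\le b_n}\|\Delta_n(\cdot,s)\|_2=O_p(n^{-\beta})\quad\text{for every }0<\beta<1/(8p).\tag{A.3}$$

For fixed $s$, (A.2) and (A.1) give, respectively,

$$\|E\Delta_n\|_2\le Cn^{-1/4}\|s\|^{3/2}E\|h\|^{5/2},\qquad E\|\Delta_n-E\Delta_n\|_2^2\le2n^{-1/2}\|s\|\,E\|h\|^3.$$

Now let $\|\tilde s-s\|\le\eta\le1$. Put $y_i=\zeta_i-n^{-1/2}s'h_i$ and $d_i=n^{-1/2}\eta\|h_i\|$. By monotonicity, the norm of $D_n(x,\theta+n^{-1/2}\tilde s)-D_n(x,\theta+n^{-1/2}s)$ is at most

$$\Omega_n(x,s)=n^{-1/2}\sum_{i=1}^n\|h_i\|\{\psi_x(y_i+d_i)-\psi_x(y_i-d_i)\}.$$

By (A.2) and (A.1),

$$\|E\Omega_n\|_2\le C\eta,\qquad E\|\Omega_n-E\Omega_n\|_2^2\le Cn^{-1/2}.$$

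Cover the ball $\|s\|\le b_n$ by an $\eta$-net with at most $(3b_n/\eta)^p$ points, and sum the fluctuation bounds over the net. The expectation of the supremum in (A.3) is then at most

$$C\eta+C(b_n/\eta)^p\,b_n^{3/2}\,n^{-1/4}.$$

Taking $\eta=n^{-1/(8p)}$ proves (A.3).

*Step 2: localization.* We use the monotonicity argument of Koul (2002, Chapter 5). Choose $L$ with $R(L)\succeq I/2$. For each unit vector $\omega$, the function

$$\phi_n(a,\omega)=-\int_0^L\omega'D_n(x,\theta+n^{-1/2}a\omega)\,dx$$

is nondecreasing in $a$. By (A.3), $\inf_\omega\phi_n(b_n,\omega)\ge b_n/2-O_p(1)$. Also $\widehat W_n\succeq cI/2$ with probability tending to one. The Cauchy–Schwarz inequality therefore shows that, with probability tending to one,

$$\inf_{\|s\|\ge b_n}M(\theta+n^{-1/2}s;\widehat W_n)\ge\frac c{2L}\Big(\frac{b_n}3\Big)^2.$$

On the other hand, $M(\theta;\widehat W_n)=O_p(\log n)=o_p(b_n^2)$. Thus, with probability tending to one, minimizers exist and all of them satisfy $n^{1/2}\|\theta_n-\theta\|<b_n$.

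*Step 3: quadratic approximation.* Let

$$Q_n(s)=\int\{D_n(x,\theta)-\dot Rs\}'\,W_n\,\{D_n(x,\theta)-\dot Rs\}\,dx.$$

For $\|s\|\le b_n$, the $L_2$ norm of the expression in braces and the operator norm of $W_n$ are $O_p(\log n)$. Both $\Delta_n$ and $\widehat W_n-W_n$ vanish at polynomial rates. Hence

$$\sup_{\|s\|\le b_n}\big|M(\theta+n^{-1/2}s;\widehat W_n)-Q_n(s)\big|=o_p(1).\tag{A.4}$$

The minimizer of $Q_n$ is

$$s_n=H(W_n)^{-1}\int\dot RW_nD_n(x,\theta)\,dx,$$

which is the leading term in the proposition. Moreover,

$$Q_n(s)-Q_n(s_n)=(s-s_n)'H(W_n)(s-s_n),\qquad H(W_n)\succeq cH\succ0.$$

Setting $s=0$ shows that $\|s_n\|^2=O_p(\log n)$, so $\|s_n\|\le b_n$ with probability tending to one. Step 2 and (A.4) now imply $n^{1/2}(\theta_n-\theta)-s_n=o_p(1)$.

Finally, $s_n$ is $n^{-1/2}$ times a sum of independent centered vectors with covariance $\Sigma(W_n)$. Their norms are at most $C(\log n)\|h_i\|$, because $\int\|\dot R\|\le p$. Lyapunov's theorem completes the proof. $\square$

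**Proof of (4.3).** By polarization it suffices to treat $v'T_n(x)v$ for a fixed $v$. Put $g=(v'h)^2$ and $g_i=(v'h_i)^2$. For real $x$, let

$$t_n(x)=n^{-1}\sum_{i=1}^ng_i|\zeta_i|I(|\zeta_i|>x),\qquad t(x)=Et_n(x).$$

Both functions are nonincreasing, and $t(x)=v'T(x)v$ for $x\ge0$. Since $\dot R$ is bounded, the Cauchy–Schwarz inequality gives, for $d>0$,

$$0\le t(x)-t(x+d)\le(Eg\zeta^2)^{1/2}\{Eg\,I(x<|\zeta|\le x+d)\}^{1/2}\le Cd^{1/2}.\tag{A.5}$$

By Hölder's inequality and (2.3), $E(g|\zeta|)^{4/3}<\infty$. The inequality of von Bahr and Esseen (1965) states that $E|\sum_iV_i|^q\le2\sum_iE|V_i|^q$ for independent centered $V_i$ and $1\le q\le2$. With $q=4/3$ it gives

$$\sup_xE|t_n(x)-t(x)|\le Cn^{-1/4}.$$

Choose a grid that divides the range of $t$ into $\lceil n^{1/8}\rceil$ equal parts. Monotonicity then yields $\sup_x|t_n(x)-t(x)|=O_p(n^{-1/8})$.

Since $E\|h\|^4<\infty$,

$$d_n:=\max_i|\bar e_i-\zeta_i|\le\|\bar\theta-\theta\|\max_i\|h_i\|=O_p(n^{-1/4}).$$

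With $\bar g=n^{-1}\sum g_i=O_p(1)$, we have

$$t_n(x+d_n)-d_n\bar g\le v'T_n(x)v\le t_n(x-d_n)+d_n\bar g.$$

Together with (A.5), this proves (4.3). $\square$
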